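# A log\* Threshold for Teaching Linear Behavior Cloning Learners with a Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bharti, Wright, Singla and Zhu showed that the smallest dataset teaching a policy to all consistent linear Behavior Cloning learners can be approximated within the harmonic number $H_{|\mathcal A|-1}$, however many states there are. Their result concerns exact teaching, whose cost can jump from one demonstration to $|\mathcal S|$ under an arbitrarily small change of the features. We extend their algorithm and their hardness theorem to teaching with a tolerance $\varepsilon\ge0$, and the two extensions match.

Let $TD_\varepsilon$ be the optimal teaching size at tolerance $\varepsilon$. A deterministic polynomial-time teacher uses at most $H_{|\mathcal A|-1}TD_\varepsilon$ demonstrations and, for fixed dimension and action set, exceeds the tolerance by a factor $O(\log^*TD_\varepsilon)$. Our main technical result is that this factor is optimal in every fixed dimension $d\ge8$, even with two actions and any constant multiple of $TD_\varepsilon$ demonstrations, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$.

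## 1 Motivation

A teacher who knows a good policy can often convey it to a Behavior Cloning (BC) learner with a few well-chosen demonstrations. Bharti et al. [6] studied the smallest dataset that does so for every consistent linear learner at once. Their algorithm TIE finds the extreme rays of a cone of feature differences and covers them by states. It is optimal and efficient for two actions. In general the problem is NP-hard, and greedy covering gives the ratio $H_{|\mathcal A|-1}$, which they write as $\log(|\mathcal A|-1)$.

The number of states does not appear in this ratio. The argument, however, depends on rays coinciding exactly.

**Example 1 (Nearly identical states).** There are two actions and $n$ states. In state $i$, the features of the target action minus those of the other action are $(\delta i/n,\ \delta i^2/n^2,\ 1)$. For $\delta=0$, one demonstration teaches the policy. For every $\delta>0$, all $n$ rays are extreme and TIE demonstrates every state, although any two of the vectors are within $\delta$ of each other.

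When features are measured or learned, it is natural to teach up to a tolerance $\varepsilon$. An algorithm has *ratio* $\rho$ and *slack* $\sigma$ if it reaches tolerance $\sigma\varepsilon$ with at most $\rho$ times the demonstrations needed for tolerance $\varepsilon$. We ask:

*How much slack does an efficient teacher need to keep a ratio that is independent of the number of states?*

Our contributions are as follows.

1. We keep the ratio $H_{|\mathcal A|-1}$ at every tolerance, with slack $O(d^2\log^*(|\mathcal A|TD_\varepsilon))$ (Theorem 5). At $\varepsilon=0$ this is the guarantee of [6].
2. We prove that every constant ratio requires slack $\Omega(\log^*|\mathcal S|)$, already for two actions and eight features (Theorem 6). This determines the optimal slack up to a constant factor for every fixed action set and dimension $d\ge8$.
3. We transfer every better ratio for set cover with bounded set sizes to tolerant teaching. We also treat noisy features and infinite state spaces (Corollaries 7 and 8).

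## 2 Problem Formulation

We use the model of [6]. The state set $\mathcal S$ and the action set $\mathcal A$ are finite, and $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is a feature map with $d\ge2$. The teacher knows a weight vector $w^*$ that induces a deterministic policy $\pi^*$. All inputs are rational.

Put $k=|\mathcal A|-1$ and $H_k=\sum_{i\le k}1/i$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and let $\log^*x$ be the least $j$ with $\mathrm{tow}(j)\ge x$.

### 2.1 The Learner Family

For $b\ne\pi^*(s)$, let $\psi_{sb}=\phi(s,\pi^*(s))-\phi(s,b)$, so that $w^*\cdot\psi_{sb}>0$. Demonstrating $\pi^*$ on $T\subseteq\mathcal S$ leaves the version space
$$\mathcal V(T)=\{w:\ w\cdot\psi_{sb}>0\ \text{ for all } s\in T,\ b\ne\pi^*(s)\}.$$
A consistent learner may output any vector in $\mathcal V(T)$. A guarantee for the family must therefore hold on all of $\mathcal V(T)$ [6, Lemma 1].

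### 2.2 The Teacher

Let $\mathrm{dev}(w)=\min_{c\in\mathbb R}\|w-cw^*\|_1$.

**Definition 1.** A set $T\subseteq\mathcal S$ is an *$\varepsilon$-teaching set* if $w+\varepsilon\,\mathrm{dev}(w)\,w^*\in\mathcal V(\mathcal S)$ for all $w\in\mathcal V(T)$. The least size of such a set is $TD_\varepsilon$.

Thus a small step along $w^*$ makes every consistent learner exactly right. In particular, a learner can score a wrong action $b$ above $\pi^*(s)$ only by less than $\varepsilon\|w\|_1(w^*\cdot\psi_{sb})$. The number $TD_0$ is the teaching dimension of [6].

Normalize the rays by setting
$$P_s=\{\psi_{sb}/(w^*\cdot\psi_{sb}):b\ne\pi^*(s)\},\qquad P_T=\bigcup_{s\in T}P_s,\qquad P=P_{\mathcal S}.$$
All distances are in $\ell_\infty$. For $Y\subseteq P$, let $\mathrm{err}(Y)=\sup_{p\in P}\mathrm{dist}(p,\mathrm{conv}\,Y)$, with $\mathrm{err}(\emptyset)=\infty$.

**Lemma 1.** *$T$ is an $\varepsilon$-teaching set if and only if $\mathrm{err}(P_T)\le\varepsilon$.*

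All proofs are in the Appendix.

## 3 Teaching Algorithm and Analysis

### 3.1 Teaching as Covering Directions

For a direction $u$ with $\|u\|_1\le1$, the *depth* of a point $z$ is $h_u(z)=\max_{p\in P}u\cdot p-u\cdot z$. Let $h_u(Y)=\min_{y\in Y}h_u(y)$, with $h_u(\emptyset)=\infty$. Norm duality gives $\mathrm{err}(Y)=\max_u h_u(Y)$.

The teacher must therefore supply a shallow point in every direction. When $\varepsilon>0$, a state can help to approximate any number of extreme rays, so the set cover argument of [6] no longer gives $H_k$.

We use the relaxed distance
$$f(Y,p)=\max_u\big[h_u(Y)/d-h_u(p)\big].$$
This is the distance from $p$ to $\frac1d\mathrm{conv}\,Y+(1-\frac1d)\mathrm{conv}\,P$, so a linear program computes it. It does not increase when $Y$ grows. Write $y\to p$ if $h_u(y)/d\le h_u(p)+\varepsilon$ for all $u$. Write $y\Rightarrow p$ for the same condition with $2$ in place of $d$.

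### 3.2 Selecting Points and Covering Them by States

The first three stages take a budget $q$. Lemmas 2–4 assume that some unknown $O\subseteq P$ has $|O|\le q$ and $\mathrm{err}(O)\le\varepsilon$.

**Stage 1: Finding anchors.** Let $\mathrm{In}(v)=\{y\in P:y\to v\}$. Call $v\in P$ an *anchor* if $v\Rightarrow y$ for all $y\in\mathrm{In}(v)$. Choose a maximal set $Y_0$ of anchors whose sets $\mathrm{In}(v)$ are pairwise disjoint. Put $q'=q-|Y_0|$.

**Lemma 2 (Anchors).** *There is $O'\subseteq O$ with $|O'|\le q'$ such that:*

1. *$f(Y_0,o)\le\varepsilon$ for all $o\in O\setminus O'$;*
2. *whenever $h_u(Y_0)>13d\varepsilon$, two distinct points of $O'$ have depth at most $6d\varepsilon$ in direction $u$.*

If $q'=0$, then $\mathrm{err}(Y_0)\le13d\varepsilon$, and we go to Stage 4 with $Y=Y_0$.

**Stage 2: Growing the set.** Keep weights $x$ on $P$, initially uniform and always rescaled to total $2q'$. Start with $Y=Y_0$. In round $j=1,2,\dots$, let $t_j=\mathrm{tow}(j-1)$ and compute
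$$X=\{p:f(Y,p)>j\varepsilon\},\qquad X'=\{p:f(Y,p)>(j+1)\varepsilon\},$$
$$C(p)=\{y\in X:f(Y\cup\{y\},p)\le(j+1)\varepsilon\}\quad\text{for }p\in X'.$$

- If $X'$ is empty, stop.
- If some $C(p)$ has weight below $1$, double the weights on that set and restart from round 1 with $Y=Y_0$.
- Otherwise make $\lceil2t_jx(X)\rceil$ greedy picks from $X$ and add them to $Y$. A pick $y$ *serves* $p$ if $y\in C(p)$, and each pick maximizes the newly served weight.

**Lemma 3 (Growth).** *Stage 2 restarts at most $6q'\ln|P|$ times. It ends with $|Y\setminus Y_0|\le12q'$ and $\mathrm{err}(Y)\le E_0:=d(\log^*q+3)\varepsilon$.*

**Stage 3: Thinning.** We repeatedly delete points of $Y\setminus Y_0$ that lie close to the hull of the others.

**Lemma 4 (Thinning).** *In polynomial time, $Y$ can be reduced to at most $q$ points with error at most $13^{19}E_0$.*

**Stage 4: Choosing states.** State $s$ covers $V_s=\{y\in Y:p\to y\text{ for some }p\in P_s\}$. We cover $Y$ greedily by these sets.

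### 3.3 Theoretical Results

**Algorithm 1 (Tolerant-TIE).**

1. For $q=1,2,\dots$, run Stages 1–3. Abandon a run if $q'<0$, or if it exceeds the restart bound or 19 thinning rounds.
2. Keep the first $Y$ with $|Y|\le q$ and $\mathrm{err}(Y)\le13^{19}E_0$.
3. Run Stage 4 and demonstrate $\pi^*$ on the chosen states.

**Theorem 5 (Tolerant Teaching).** *For every $\varepsilon\ge0$, Algorithm 1 runs in deterministic time polynomial in the input size, including $d$. It returns a $\sigma\varepsilon$-teaching set $T$ with*
$$|T|\le H_{|\mathcal A|-1}\,TD_\varepsilon,\qquad\sigma=O\big(d^2\log^*(|\mathcal A|\,TD_\varepsilon)\big).$$

For two actions the output has at most $TD_\varepsilon$ states. For $\varepsilon=0$ it teaches exactly, and we recover Corollary 6 of [6].

**Computational complexity.** One might hope for a slack that depends only on $d$ and $|\mathcal A|$. The next theorem rules this out.

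**Theorem 6 (Hardness in Fixed Dimension).** *Fix $d\ge8$, $|\mathcal A|\ge2$ and $\rho\ge1$. Suppose a randomized polynomial-time algorithm returns, with probability at least $3/4$, a $\sigma\varepsilon$-teaching set of size at most $\rho\,TD_\varepsilon$.*

1. *If $\sigma$ is a constant, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *If $\sigma\le c\log^*|\mathcal S|$ for all large $|\mathcal S|$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$. Here $c>0$ is an absolute constant.*

Since $TD_\varepsilon\le|\mathcal S|$, the two theorems match. For fixed $d\ge8$ and fixed $\mathcal A$, the least worst-case slack at ratio $H_{|\mathcal A|-1}$ is $\Theta(\log^*|\mathcal S|)$, unless the inclusion in part 2 holds. No larger constant ratio changes this order.

The difficulty in Theorem 6 is that a general set system has no representation in fixed dimension. We first replace a hard set system by points and axis-parallel lines in a grid. Each line plays the role of a set, and its role is hidden from the other lines through a point. We then stack many such systems along a tree and represent the whole stack by quadratic polynomials in two variables. The dimension does not grow with the number of layers.

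**Corollary 7 (Better Ratios).** *Fix $d$, $k$ and $\delta>0$. If set cover with sets of size at most $k$ has a polynomial-time $\rho_k$-approximation, then teaching with $k+1$ actions admits ratio $\rho_k+\delta$ with slack $O(1+\log^*TD_\varepsilon)$.*

**Corollary 8 (Noisy Features and Infinite State Spaces).**

1. *Suppose the teacher knows each normalized vector only within distance $\varepsilon$, by an estimate on the hyperplane $w^*\cdot p=1$. It can efficiently find at most $H_kTD_0$ states with true error $O(d^2\log^*(|\mathcal A|TD_0))\,\varepsilon$.*
2. *Suppose $\mathcal S$ is infinite, $P$ is bounded and $\varepsilon>0$. There is a finite $\mathcal S'\subseteq\mathcal S$ such that each $P_s$ lies within $\varepsilon$ of some $P_{s'}$ with $s'\in\mathcal S'$. Given any such $\mathcal S'$, the guarantees of Theorem 5 can be met in time polynomial in its description.*

## 4 Related Work

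The model and the extreme ray characterization are due to Bharti et al. [6]. Devidze et al. [14] study teachers with imperfect knowledge, including knowledge of the features. For the set cover problem behind exact teaching, Fürer and Yu [17] obtain ratio $H_k-0.6402+O(1/k)$, and Trevisan [23] proves hardness $\ln k-O(\ln\ln k)$.

With two actions, Lemma 1 gives the problem of approximating a convex hull by few input points. Clarkson's method [11] yields ratio $O(d\log TD_\varepsilon)$; see Blum, Har-Peled and Raichel [7], who also give dimension-free bicriteria bounds. The planar Euclidean problem is solvable exactly [1]. Polytope approximation in three dimensions is NP-hard [13] and has a constant ratio [8]. Related geometric covering problems are APX-hard [9]. We know of no earlier result excluding every constant ratio for hull approximation in a fixed dimension, even with slack 1.

Our algorithm borrows from asymmetric $k$-center. Anchors adapt the center capturing vertices of Panigrahy and Vishwanathan [21]. Stage 2 adapts Archer's covering of fractional mass [3] and uses Clarkson's reweighting [11]. Stage 3 uses the majority coloring argument of Kreutzer et al. [19].

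The layering in Theorem 6 follows Chuzhoy et al. [10], and Lemma 9 is a simplified form of the construction of Dinur et al. [15]. The grid argument uses the discrepancy bound of Babai, Nisan and Szegedy [5] and the dense model method [18, 24, 12]. Hiding values from such partial views is the idea behind the secret sharing of Kumar, Meka and Sahai [20]. Alon [2] projected grids to the plane for $\varepsilon$-net lower bounds. What we add is the transfer of hardness to grid lines (Lemma 11) and the planar representation of arbitrarily many layers (Lemma 13).

## 5 Limitations & Future Work

We do not improve the ratio for exact teaching. Our tolerance controls a learner's scores, so it does not bound the loss in value without a further margin assumption. The constant in Lemma 4 is very large, and we report no experiments.

The lower bound uses a randomized reduction. The smallest dimension in which it holds remains open, as does the optimal dependence of the slack on $d$.

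## 6 Appendix

### 6.1 Analysis of the Algorithm

**Proof of Lemma 1.** The empty set fails both conditions, as $w=-w^*$ shows. Let $T\ne\emptyset$.

Suppose $\mathrm{err}(P_T)\le\varepsilon$ and $w\in\mathcal V(T)$. Write $p\in P$ as $z+e$ with $z\in\mathrm{conv}\,P_T$ and $\|e\|_\infty\le\varepsilon$. Then $w\cdot z>0$ and $w^*\cdot e=0$, so $w\cdot p>-\varepsilon\,\mathrm{dev}(w)$. Since $w^*\cdot p=1$, this is the required inequality.

Conversely, suppose some $p\in P$ is farther than $\varepsilon$ from $\mathrm{conv}\,P_T$. Some $u$ with $\|u\|_1\le1$ then has $u\cdot z>u\cdot p+\varepsilon$ for all $z\in P_T$. The vector $w=u-(u\cdot p+\varepsilon)w^*$ lies in $\mathcal V(T)$. It has $\mathrm{dev}(w)\le1$ and $w\cdot p=-\varepsilon$, so it violates Definition 1. ∎

The set $P$ lies in a hyperplane. By Carathéodory's theorem, each $p\in P$ is within $\varepsilon$ of a convex combination of at most $d$ points of $O$. Its weights $\lambda^p$ satisfy
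$$\sum_{o\in O}\lambda^p_o\,h_u(o)\le h_u(p)+\varepsilon\quad\text{for all }u.\tag{1}$$
In particular, the heaviest point $o$ satisfies $o\to p$.

**Proof of Lemma 2.** For each $v\in Y_0$ choose $o_v\in O\cap\mathrm{In}(v)$. These points are distinct. Let $O'$ be the rest of $O$. Since $v\Rightarrow o_v$ and $d\ge2$, part 1 holds.

Let $h_u(Y_0)>13d\varepsilon$, and choose $o\in O$ with $h_u(o)\le\varepsilon$. Suppose every other point of $O$ has depth above $6d\varepsilon$. Each $y\in\mathrm{In}(o)$ has $h_u(y)\le2d\varepsilon$, so (1) forces $\lambda^y_o>1/2$. Applying (1) in all directions gives $o\Rightarrow y$. Thus $o$ is an anchor.

By maximality, there are $v\in Y_0$ and $y\in\mathrm{In}(v)\cap\mathrm{In}(o)$. Then $h_u(v)\le(4d+2)\varepsilon$, a contradiction. So two points of $O$ have depth at most $6d\varepsilon$. Neither is an $o_v$, since that would give $h_u(v)\le(12d+2)\varepsilon\le13d\varepsilon$. ∎

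**Proof of Lemma 3.** We first show that every $C(p)$ meets $O'$. Let $\alpha$ be the $\lambda^p$-weight of $O\cap X$. Each $o\notin X$ satisfies $h_u(Y)/d\le h_u(o)+j\varepsilon$. If $\alpha=0$, averaging and (1) give $f(Y,p)\le(j+1)\varepsilon$, contrary to $p\in X'$.

Hence some $o^*\in O\cap X$ has $\lambda^p_{o^*}\ge\alpha/d>0$. For $Y^*=Y\cup\{o^*\}$,
$$\frac{h_u(Y^*)}d\le\lambda^p_{o^*}h_u(o^*)+\sum_{o\notin X}\lambda^p_o\big(h_u(o)+j\varepsilon\big)\le h_u(p)+(j+1)\varepsilon.$$
So $o^*\in C(p)$. Part 1 of Lemma 2 gives $o^*\in O'$.

*Restarts.* Consider the weights before rescaling, initially all $1$. Each restart multiplies their sum by at most $1+1/(2q')$ and doubles a weight in $O'$. After $R$ restarts, $2^{R/q'}\le|P|e^{R/(2q')}$. Hence $R\le6q'\ln|P|$.

*Size.* We claim that $x(X)\le2q'/t_j^2$ in round $j$. This is clear for $j=1$. If picks are made, every $C(p)$ has weight at least $1$. By averaging, each pick serves at least a $1/x(X)$ fraction of the unserved weight in $X'$. The final unserved weight is at most $2q'e^{-2t_j}\le2q'/t_{j+1}^2$. The next set $X$ consists of unserved points, which proves the claim. Round $j$ makes at most $3t_jx(X)\le6q'/t_j$ picks, and $\sum_j1/t_j<2$.

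*Error.* A round with picks has $1\le x(X)\le2q/t_j^2$. Thus $t_j\le q$ and $j\le\log^*q+1$. On stopping, $f(Y,p)\le(\log^*q+3)\varepsilon$ for all $p$. For each $u$, take $p$ of depth zero to get $h_u(Y)\le E_0$. ∎

**Proof of Lemma 4.** Suppose $\mathrm{err}(Y)\le E$, where $E\ge3d\varepsilon$, and $Y_1=Y\setminus Y_0$ has more than $q'$ points. We delete at least an eighth of $Y_1$ and keep the error at most $13E$. Since $12(7/8)^{19}<1$, at most 19 such rounds suffice.

Call $y\in Y_1$ *exposed* if $\mathrm{dist}(y,\mathrm{conv}(Y\setminus\{y\}))>6E$. For each $o\in O'$, fix a convex combination of $Y$ within $E$ of $o$.

If $y$ is exposed, then in some direction all other points of $Y$ have depth above $6E$. By Lemma 2, two points of $O'$ have depth at most $2E$ in that direction. Their fixed combinations have depth at most $3E$, so both put weight above $1/2$ on $y$. A combination can do this for only one $y$. Hence at most $q'/2$ points are exposed, and the set $W$ of unexposed points has $|W|>|Y_1|/2$.

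For $z\in W$, compute convex weights $\mu^z$ on $Y\setminus\{z\}$ that approximate $z$ within $6E$. Order $W$ and color it with two colors, giving each $z$ the color of smaller $\mu^z$-weight among its predecessors. Color it again in the reverse order. One of the four combined classes, $Z$, has $|Z|\ge|W|/4$. It satisfies $\mu^z(Z)\le1/2$ for all $z\in Z$.

Let $e=\max_{z\in Z}\mathrm{dist}(z,\mathrm{conv}(Y\setminus Z))$. Convexity of the distance gives $e\le6E+e/2$. Therefore $\mathrm{err}(Y\setminus Z)\le E+e\le13E$. ∎

**Proof of Theorem 5.** Let $T^*$ be an optimal $\varepsilon$-teaching set and $t=|T^*|$. The set $O=P_{T^*}$ has at most $kt$ points. By Lemmas 1–4, some $q\le kt$ is accepted. The algorithm solves polynomially many linear programs on the input points.

By (1), the sets $V_s$ with $s\in T^*$ cover $Y$. When $i$ points remain, greedy therefore covers at least $\lceil i/t\rceil$ of them. It uses at most $\sum_{i=1}^{kt}1/\lceil i/t\rceil=tH_k$ states. The output satisfies $h_u(P_T)\le d(h_u(Y)+\varepsilon)$ for all $u$, so $\mathrm{err}(P_T)\le d(13^{19}E_0+\varepsilon)$. Lemma 1 completes the proof. ∎

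**Proof of Corollary 7.** Let $m\le k\,TD_\varepsilon$ be the size of $Y$ before Stage 4. Join $y,y'\in Y$ if some $p\in P$ has $p\to y$ and $p\to y'$. Take a maximal matching. If it has more than $\delta m/(2k)$ edges, replace each matched pair by such a $p$ and repeat. This happens at most $2k/\delta$ times, and each time an error $e$ becomes at most $d(e+\varepsilon)$.

At the end, cover the matched points individually with at most $\delta\,TD_\varepsilon$ states. Each $V_s$ contains at most $k$ unmatched points, and $TD_\varepsilon$ of these sets cover them all. Apply the assumed algorithm to this instance. ∎

**Proof of Corollary 8.** For part 1, the noise changes every $\mathrm{err}(P_T)$ by at most $2\varepsilon$. Run Algorithm 1 on the estimates with tolerance $2\varepsilon$, where the optimum is at most $TD_0$.

For part 2, $\mathcal S'$ exists because bounded subsets of $\mathbb R^{dk}$ are totally bounded. Replacing the states of an optimal set by their representatives gives error at most $2\varepsilon$. Run Algorithm 1 on $\mathcal S'$ with tolerance $2\varepsilon$. Passing back to $\mathcal S$ adds at most $\varepsilon$ to the error, and the proof of Lemma 1 did not use finiteness of $\mathcal S$. ∎

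### 6.2 Hard Systems of Points and Lines

We use the following form of the PCP and parallel repetition theorems [4, 22]; see [16] for regularity. For $0<s_0\le1/2$, a 3SAT formula of size $N$ can be mapped, in time $N^{O(\log(1/s_0))}$, to a biregular bipartite graph on $U\cup W$ with a map $\pi_{uw}:[L]\to[L]$ on each edge, where $L\le s_0^{-O(1)}$. A labeling $\ell$ satisfies an edge if $\pi_{uw}(\ell(u))=\ell(w)$. If the formula is satisfiable (YES), some labeling satisfies all edges. Otherwise (NO), every labeling satisfies at most an $s_0$ fraction.

Fix an integer $m\ge2$. Call a quantity *tame* if it is bounded by a fixed number of iterated exponentials of $m$.

**Lemma 9.** *There are tame $K$ and $1/\beta$ such that, in time $N^{\text{tame}}$, one can construct a set $V$ with $|V|\ge m$ and a distribution $\mathcal E$ on $V^K$ with these properties.*

- *YES: some $|V|/m$ vertices meet every tuple in the support of $\mathcal E$.*
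- *NO: every $g:V\to[0,1]$ of mean at least $1/(4m)$ has $\mathbb E_{\mathcal E}\prod_{a=1}^Kg(v_a)\ge\beta$.*

*Proof.* Set $\eta=1/(8m)$, $t=4m^2$ and $s_0=\eta^2/(8t^2)$. Let $V=U\times[m]^L$ and $K=2L$. A label $\ell$ *survives* a list of vectors in $[m]^L$ if none of them has $\ell$-th entry $1$.

Choose a uniform $w\in W$, two independent uniform neighbors $u,u'$, and a list of $L$ independent uniform vectors for each neighbor. This gives a tuple in $V^K$. Call the outcome *legal* if the two surviving sets $Z,Z'$ satisfy $\pi_{uw}(Z)\cap\pi_{u'w}(Z')=\emptyset$. Let $\mathcal E$ be the law of the tuple given legality.

In the YES case, the vertices $(u,z)$ with $z_{\ell(u)}=1$ meet every legal tuple.

In the NO case, $I=\{g\ge\eta\}$ has density at least $\eta$. Call $u$ *heavy* if $I$ has density at least $\eta/2$ in $\{u\}\times[m]^L$. At least an $\eta/2$ fraction of $U$ is heavy. Since $(1-1/m)^t<\eta/2$, for heavy $u$ and any set of more than $t$ labels, some vector of $I$ over $u$ eliminates one of those labels. So we can designate $L$ vectors of $I$ over $u$, with repetition, whose surviving set $Z_u$ has size at most $t$.

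By regularity and Jensen's inequality, $u$ and $u'$ are both heavy with probability at least $\eta^2/4$. Label each heavy $u$ uniformly from $Z_u$. Label each $w$ by projecting an independent uniform element of $Z_{u'}$ for a random neighbor $u'$. Make any undefined choice arbitrarily. This labeling satisfies at most an $s_0$ fraction of the edges. Hence the probability that both neighbors are heavy and their designated lists are illegal is at most $t^2s_0=\eta^2/8$.

The designated lists are drawn with probability $m^{-2L^2}$. We may therefore take $\beta=(\eta^2/8)\,m^{-2L^2}\eta^K$. ∎

A *cylinder intersection* on $\Sigma^l$ is a product $c=c_1\cdots c_l$, where $c_i$ is $\{0,1\}$-valued and does not depend on coordinate $i$. This class is closed under products. The next lemma is a standard dense model statement, which we prove with explicit constants.

**Lemma 10.** *Let $T=\lceil4/\zeta^2\rceil$. Let $\nu\ge0$ have mean $1$ on $\Sigma^l$, and suppose $|\mathbb E(\nu-1)c|\le\zeta3^{-T}/2$ for all cylinder intersections $c$. Then for every $f:\Sigma^l\to[0,1]$ there is $g:\Sigma^l\to[0,1]$ with $|\mathbb E(f\nu-g)c|\le\zeta$ for all such $c$. The conclusion also holds when the factors $c_i$ are $[0,1]$-valued.*

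*Proof.* Suppose no such $g$ exists. Start with $g_1=0$. Given $g_t$, choose a cylinder intersection $c^t$ and a sign $b_t$ with $b_t\mathbb E(f\nu-g_t)c^t>\zeta$. Let $g_{t+1}$ be $g_t+b_tc^t/\sqrt T$, clipped to $[0,1]$. Pointwise,
$$(f-g_{t+1})^2\le(f-g_t)^2-2b_tc^t(f-g_t)/\sqrt T+1/T.$$
Summing gives $\sum_{t\le T}b_tc^t(f-g_t)\le\sqrt T$.

Each $c^tg_t$ is a $[0,1]$-valued function of the bits $c^1,\dots,c^T$. It is therefore a linear combination of their products, with coefficients of total absolute value at most $3^T$. Hence $|\mathbb E(\nu-1)c^tg_t|\le\zeta/2$. Multiplying the summed inequality by $\nu$ and averaging gives $T\zeta<\sqrt T+T\zeta/2$, a contradiction.

The last assertion follows by rounding the factors independently at random. ∎

**Lemma 11 (Grid Systems).** *There are tame integers $J,\Delta$ and a randomized algorithm with running time $N^{\text{tame}}$ that constructs a set $X\subseteq[n]^J$ and a set $\Lambda$ of axis-parallel lines, with $n\le N^{\text{tame}}$, $|\Lambda|\ge m$ and $|X|=\Delta|\Lambda|$, such that the following hold.*

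- *YES: some $|\Lambda|/m$ lines of $\Lambda$ cover $X$.*
- *NO: with probability at least $1-e^{-m}$, every $I\subseteq\Lambda$ with $|I|\ge|\Lambda|/m$ encloses at least $m|\Lambda|$ points of $X$.*

*Here $I$ encloses a point if it contains every line of $\Lambda$ through that point.*

*Proof.* Take $V,\mathcal E,K,\beta$ from Lemma 9 and set
$$\gamma=\frac{\beta}{16m},\qquad J=\Big\lceil\frac{K^2}\gamma\Big\rceil,\qquad\zeta=\frac\gamma J,\qquad\Delta=\Big\lceil\frac{16m}\gamma\Big\rceil.$$

*Hiding a vertex.* Identify $V$ and one extra symbol $\bot$ with elements of an $\mathbb F_2$-vector space $G$, where $|G|\le2|V|$. Let $\mathbb F$ be a finite field of characteristic 2, and let $\mathrm{pr}:\mathbb F\to G$ be linear and onto. Put $\Sigma=\mathbb F\times G$. For $s=((a_i,e_i))_i\in\Sigma^{J-1}$, define
$$\tau(s)=\mathrm{pr}\Big(\prod_ia_i\Big)+\sum_ie_i,\qquad\nu_y(s)=|G|\cdot\mathbf 1[\tau(s)=y].$$
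For uniform $s$, the value $\tau(s)$ is exactly uniform.

Let $\chi$ be a nontrivial character of $G$ and $c$ a cylinder intersection. Applying Cauchy–Schwarz once per coordinate, as in [5], gives
$$|\mathbb E\,\chi(\tau)c|^{2^{J-1}}\le\mathbb E_{s^0,s^1}\prod_{\iota\in\{0,1\}^{J-1}}\chi(\tau(s^\iota))=\mathbb E\,\chi\Big(\mathrm{pr}\prod_i(a_i^0+a_i^1)\Big)\le\frac J{|\mathbb F|}.$$
Here $s^\iota$ takes coordinate $i$ from $s^{\iota_i}$. The terms $e_i$ cancel because each occurs an even number of times. The last inequality holds because the average over one factor vanishes unless another factor is zero.

Fourier expansion now gives $|\mathbb E(\nu_y-1)c|\le|G|(J/|\mathbb F|)^{2^{1-J}}$. Choose the smallest $\mathbb F$ for which this meets the hypothesis of Lemma 10 and $|\mathbb F|\ge\Delta J|G|^J/\gamma$. Then $n=|\Sigma|^{J-1}$ is at most $N^{\text{tame}}$.

*The grid.* A point is an array $\omega=(\omega_{ij})_{i\ne j\in[J]}$ over $\Sigma$. Its $j$-th coordinate is column $j$, viewed as an element of $[n]$. Write $s_j$ for row $j$. A line in direction $j$ fixes all columns except column $j$, so it determines $s_j$. Its *type* is $\tau(s_j)$. Let $\Lambda$ consist of the lines whose type is in $V$. Each pair of a direction and a type has the same number of lines.

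Define a distribution $\mu$ on points as follows. Draw $(v_1,\dots,v_K)\sim\mathcal E$ and uniformly random distinct directions $j_1,\dots,j_K$. Set $y_{j_a}=v_a$, and set all other $y_j=\bot$. Draw the rows independently, with $s_j$ uniform on $\tau^{-1}(y_j)$.

The lines of $\Lambda$ through such a point have types $v_1,\dots,v_K$. In the YES case, the lines whose types lie in the vertex set from Lemma 9 therefore cover the support of $\mu$.

*Soundness for $\mu$.* Fix $I$ in the NO case. Let $f_j(\omega)=0$ if the line through $\omega$ in direction $j$ is in $\Lambda\setminus I$, and $f_j(\omega)=1$ otherwise. Given $y$, the probability of being enclosed is
$$\mathbb E_\omega\prod_jf_j(\omega)\,\nu_{y_j}(s_j),\tag{2}$$
where $\omega$ is uniform.

The function $f_j$ does not depend on column $j$. For each value of the entries outside row $j$ and column $j$, apply Lemma 10 to $f_j$ as a function of $s_j$, with $\nu=\nu_v$. This gives a $[0,1]$-valued function $g_{j,v}(\omega)$ that also does not depend on column $j$. Since $f_j\nu_\bot=\nu_\bot$, we may take $g_{j,\bot}=1$.

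Replace the factors $f_j\nu_{y_j}$ in (2) by $g_{j,y_j}$, one at a time. At step $j$, fix all rows other than $s_j$. Each other function $f_i$ or $g_{i,y_i}$ is $[0,1]$-valued and ignores the entry $\omega_{ji}$. Their product is thus an allowed test in Lemma 10. The remaining weights $\nu_{y_i}(s_i)$ depend only on the fixed rows, and their product has mean $1$. So each step changes (2) by at most $\zeta$.

Next, make $j_1,\dots,j_K$ independent, at a cost of at most $K^2/J$. With $g^\omega(v)=\frac1J\sum_jg_{j,v}(\omega)$, we obtain
$$\mu(\text{enclosed})\ge\mathbb E_\omega\mathbb E_{\mathcal E}\prod_ag^\omega(v_a)-2\gamma.$$
The test $c=1$ shows that the average of $g^\omega(v)$ over $\omega$ and $v\in V$ is at least $1/m-\zeta\ge1/(2m)$. So $g^\omega$ has mean at least $1/(4m)$ with probability at least $1/(4m)$. Lemma 9 gives $\mu(\text{enclosed})\ge\beta/(4m)-2\gamma=2\gamma$.

*Sampling.* Form $X$ by $\Delta|\Lambda|$ successive draws from $\mu$, each conditioned on being a new point. Every atom of $\mu$ is at most $(|G|/n)^J$, and $|\Lambda|\le Jn^{J-1}$. The points already drawn therefore have total mass at most $\gamma$.

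Each draw is thus enclosed by $I$ with conditional probability at least $\gamma$. By the Chernoff bound, fewer than $m|\Lambda|$ points are enclosed with probability at most $e^{-2m|\Lambda|}$. A union bound over the $2^{|\Lambda|}$ choices of $I$ finishes the proof. ∎

### 6.3 Stacking the Systems in the Plane

Fix $r\ge1$ and put $\Gamma=\lceil\rho\rceil(r+2)$. Set $m_r=\Gamma+2$. For $i=r,\dots,1$, apply Lemma 11 to the same formula with $m=m_i$, obtaining $(X_i,\Lambda_i,J_i,\Delta_i)$, and set $m_{i-1}=\Delta_im_i$. In the NO case, all $r$ systems are sound with probability at least $1-re^{-(r+4)}>0.99$. We assume this event below.

A *word* is a sequence $\kappa=(\kappa_1,\dots,\kappa_i)$ with $0\le i\le r$ and $\kappa_l\in[J_l]$. A *node* of layer $i$ consists of a word $\kappa$ of length $i$ and one entry for every word $e$ of length $l<r$:

- If $e$ is a proper prefix of $\kappa$, the entry is a line of $\Lambda_{l+1}$ with direction $\kappa_{l+1}$.
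- Otherwise the entry is a point of $X_{l+1}$.

For $i<r$, a *parent* of the node is obtained by replacing the point at $\kappa$ by a line of $\Lambda_{i+1}$ through it, and appending the direction of that line to $\kappa$.

Fixing $\kappa$ and all entries except the one at $\kappa$ gives a copy of system $i+1$. Its points are nodes of layer $i$ and its lines are nodes of layer $i+1$. These copies partition both layers. Consequently layer $i$ has $m_iq$ nodes, for a number $q\ge1$ that does not depend on $i$.

**Lemma 12 (Layers).** *In the YES case, some $rq$ nodes include a parent of every node in layers $0,\dots,r-1$. In the NO case, if at most $\Gamma q$ nodes are chosen, some node of layer $0$ is neither chosen nor has a chosen ancestor.*

*Proof.* In the YES case, take the cover from Lemma 11 in every copy. This uses $q$ nodes in each layer $i\ge1$.

In the NO case, call a node *clean* if neither it nor any ancestor is chosen. We show that every layer has at least $2q$ clean nodes. This holds in layer $r$, since $m_r=\Gamma+2$.

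Suppose it holds in layer $i$, so that the clean fraction there is at least $2/m_i$. Then at least a $1/m_i$ fraction of the copies of system $i$ have at least $|\Lambda_i|/m_i$ clean lines. There are $m_iq/|\Lambda_i|$ copies in all. By Lemma 11, at least $m_iq\ge(\Gamma+2)q$ nodes of layer $i-1$ have only clean parents. At most $\Gamma q$ of them are chosen. ∎

**Lemma 13 (Planar Representation).** *One can compute a rational point $(a_x,b_x)$ for each node $x$ of layer $0$, and a nonnegative rational quadratic polynomial $Q_p(a,b)$ for each node $p$, with the following properties. Write $Q_p(x)=Q_p(a_x,b_x)$.*

1. *$Q_x(x)=0$.*
2. *$Q_p(x)\ge r+1$ unless $p$ is $x$ or an ancestor of $x$.*
3. *$Q_{p'}(x)\le Q_p(x)+1/2$ whenever $p'$ is a parent of $p$.*

*Proof.* Let $n$ and $J$ be the largest grid side and grid dimension, and let $\mathcal W$ be the set of nonempty words. Encode a node $p$ with word $\kappa$ by $z^p\in\{0,\dots,n\}^{\mathcal W}$. The coordinate indexed by the word $(e,j)$ is the $j$-th coordinate of the entry at $e$, and the free coordinate of a line is set to $0$. The free coordinates are exactly the nonempty prefixes of $\kappa$. If $z^x$ agrees with $z^p$ on all other coordinates, then $p$ is $x$ or an ancestor of $x$.

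Let $c_e$, for $e\in\mathcal W$, be the distinct powers $(3nJ)^0,\dots,(3nJ)^{|\mathcal W|-1}$. Set
$$C=(3nJ)^{|\mathcal W|},\qquad W_i=4(r+1)8^{r-i},\qquad B=4W_0C,\qquad\theta_e=\sum_{l\le|e|}e_lB^{-l}.$$
Define two linear forms, and a seminorm for each word $\kappa$:
$$a(z)=\sum_ez_ec_eB^{|e|},\qquad b(z)=\sum_ez_ec_eB^{|e|}\theta_e,$$
$$\|z\|_\kappa^2=\big(b(z)-\theta_\kappa a(z)\big)^2+\big(JB^{-|\kappa|-1}a(z)\big)^2.$$
Let $(a_x,b_x)=(a(z^x),b(z^x))$. For $p$ in layer $i$ with word $\kappa$, let $Q_p$ be $W_i\|z-z^p\|_\kappa^2$, viewed as a polynomial in $a(z)$ and $b(z)$. Property 1 is immediate.

For property 2, let $z=z^x-z^p$, and pad words with zeros to length $r$. Then
$$b(z)-\theta_\kappa a(z)=\sum_ez_ec_e\sum_{l=1}^r(e_l-\kappa_l)B^{|e|-l}.$$
The coefficient of each power of $B$ has the form $\sum_ec_ey_e$, with integers $|y_e|\le nJ$. It is an integer of absolute value at most $C$, and it vanishes only if every $y_e$ does.

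Some word $e$ with $z_e\ne0$ is not a prefix of $\kappa$, so $e_l\ne\kappa_l$ for some $l\le|e|$. The highest power of $B$ with a nonzero coefficient therefore has a nonnegative exponent. The sum has absolute value at least $1-2C/B\ge1/2$. Hence $Q_p(x)\ge W_i/4\ge r+1$.

For property 3, let $\kappa'$ be the word of $p'$. Since $|\theta_{\kappa'}-\theta_\kappa|\le JB^{-i-1}$, we have $\|\cdot\|_{\kappa'}\le2\|\cdot\|_\kappa$. The vector $z^p-z^{p'}$ is supported on the coordinate $\kappa'$, so $\|z^p-z^{p'}\|_{\kappa'}\le C/B$. Thus
$$Q_{p'}(x)\le W_{i+1}\big(8\|z^x-z^p\|_\kappa^2+2C^2/B^2\big)\le Q_p(x)+1/2.\qquad∎$$

### 6.4 Proof of Theorem 6

*The instance.* Add one *top* node in layer $r+1$, with $Q=0$, as a parent of every node in layer $r$. Let $M$ be the number of pairs $(p,p')$ in which $p'$ is a parent of $p$. We define two families of polynomials in $(a,b,\xi)$.

- For each node $p$ in layer $i$ and each replica number $j\in[M]$, take
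$$F_{p,j}=Q_p+i+(r+1)(\xi-j)^2.$$
- For each pair $(p,p')$, take the *auxiliary* polynomial
$$A_{p,p'}=(r+1)\xi^2+R\,(Q_p-Q_{p'}+1),$$
where $R$ is chosen below.

Each polynomial is $(r+1)\xi^2$ plus a combination of $1,a,b,a^2,ab,b^2,\xi$. Rescale the last six monomials so that they have absolute value at most $1/6$ at every *test point* $(a_x,b_x,j)$. Identify a polynomial with its seven coefficients in this basis, followed by a $1$. For two such vectors, or convex combinations of them, the values at a test point differ by at most twice their distance.

Let $R$ be the maximum of $2(r+1)$ and the absolute values of all coordinates of the vectors $F_{p,j}$. Create one state for each polynomial. Its target action has the corresponding vector in $\mathbb R^8$ as features, and all its other actions have features $0$. Take $w^*=(0,\dots,0,1)$ and $\varepsilon=3$. Then $P$ is exactly this set of vectors. For $d>8$, pad all vectors with zeros.

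*YES case.* Choose all auxiliary states. In each replica, choose the top node and the $rq$ nodes of Lemma 12. This is at most $M(rq+2)\le(r+2)qM$ states.

Every node $p$ other than the top has a chosen parent $p'$. In the first seven coordinates,
$$\Big(1-\frac1R\Big)F_{p',j}+\frac1RA_{p,p'}-F_{p,j}=(2,0,\dots,0)-\frac1RF_{p',j}.$$
The right side has norm at most $3$. By Lemma 1, $TD_3\le(r+2)qM$.

*NO case.* Choose any set of at most $\Gamma qM$ states. Some replica $j$ contains at most $\Gamma q$ of them. Let $x$ be the node that Lemma 12 gives for this replica. At $(a_x,b_x,j)$, the polynomial $F_{x,j}$ vanishes. Every chosen polynomial is at least $r+1$ there:

- for a node in another replica, by the term $(r+1)(\xi-j')^2$;
- for a node of replica $j$ in layers $0,\dots,r$, by property 2 of Lemma 13;
- for a top node, by its layer number;
- for an auxiliary polynomial, because its value is at least $R/2$ by property 3, which also holds when $p'$ is the top node.

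The chosen states therefore have error at least $(r+1)/2$.

*Conclusion.* Suppose $\sigma<(r+1)/6$. In the YES case, the assumed algorithm returns at most $\Gamma qM$ states with error below $(r+1)/2$. This can be checked by linear programming. In the NO case, with probability above $0.99$, no such set exists. So the algorithm decides 3SAT with bounded error.

It remains to bound the size of the instance. Passing from $m_i$ to $m_{i-1}$ adds a bounded number of exponentials. For $r$ large in terms of $\rho$, all tame parameters and $|\mathcal W|$ are therefore at most $\mathrm{tow}(O(r))$. There are at most $(|\mathcal W|+1)(n+1)^{|\mathcal W|}$ nodes, and all numbers have bit length polynomial in $r$, $|\mathcal W|$ and $\log n$. Hence the instance is built in time $N^{\mathrm{tow}(c_1r)}$, for an absolute integer constant $c_1$.

A constant $r>6\sigma$ proves part 1. For part 2, take $r=\lfloor(\log^*N-3)/c_1\rfloor$, so that $\mathrm{tow}(c_1r)\le\log_2\log_2N$. For large $N$ we have $\log^*|\mathcal S|\le\log^*N+1$. With $c=1/(12c_1)$, this gives $c\log^*|\mathcal S|<(r+1)/6$, and 3SAT is decided in randomized time $N^{O(\log\log N)}$. ∎
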